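# Separating Systemic From Individual Risk: Break Detection in CoVaR Regressions With an Unstable Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CoVaR regression has two equations: one for the Value-at-Risk (VaR) of an institution, and one for the risk of the system when that VaR is exceeded. Existing break tests examine the two jointly, so a rejection does not show that systemic risk has changed. We test the CoVaR equation alone, and leave the VaR free to drift or to break at unknown dates. Suppose the error densities are Lipschitz and the predictors are stationary or near-stationary. Then our self-normalized test has exact asymptotic size and local power at the full rate, provided the number $m$ of VaR breaks in $n$ observations is $o(n^{2/5}/\log^4 n)$. Under positive dependence and at the usual 95% levels, the underlying estimator has an asymptotic variance only 5% above that of the estimator that knows the VaR. No persistence-robust test can improve the exponent $2/5$. Beyond it, the smallest detectable change in the CoVaR is of order $(m/n)^{5/6}$ up to logarithms, because a near-stationary predictor can make VaR breaks look like a CoVaR break. We obtain the corresponding exponents for every integer order of smoothness.

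## 1 Motivation

A bank can become riskier without becoming more dangerous to the financial system. Telling these two changes apart is an old problem in the study of contagion (Forbes and Rigobon, 2002). The CoVaR of Adrian and Brunnermeier (2016), in the version of Girardi and Ergün (2013), is well suited to it. Rescaling the losses of a bank changes its VaR, but it changes neither the distress event nor the CoVaR of the system.

The available statistical theory does not keep this separation. CoVaR regressions are estimated in two steps, and the second step inherits the errors of the first (Fissler and Hoga, 2024; Dimitriadis and Hoga, 2024). Hoga (2024) develops the first break tests for these regressions, and shows that they are valid for both stationary and near-stationary predictors. His null hypothesis is that *both* equations are stable, so his test also rejects when only the VaR equation breaks. In his application he attributes a break to the CoVaR equation because a separate test of the VaR equation does not reject. That argument has no error control. His Theorem 2 implies that finitely many VaR breaks of local size leave the CoVaR estimator unaffected, much as in Li and Müller (2009). Nothing seems to be known for VaR breaks that are large or frequent.

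This paper asks how unstable the VaR may be before a change in systemic risk can no longer be detected. We determine the answer up to logarithmic factors.

Our first contribution is an estimator of the CoVaR coefficients that needs no stable VaR equation. Under Lipschitz error densities, it obeys a functional central limit theorem at Hoga's (2024) rates with almost $n^{2/5}$ VaR breaks, whose number, dates and sizes are unknown. It also allows drifting coefficients and sparse high-dimensional VaR models. The self-normalized test of Shao and Zhang (2010) can then be applied to the CoVaR equation alone, with the existing critical values.

Our second contribution is a matching impossibility theorem. With $m$ VaR breaks, no test detects CoVaR changes that are smaller than $(m/n)^{5/6}$ by a logarithmic factor. This bound exceeds $n^{-1/2}$ once $m$ exceeds $n^{2/5}$. The predictor in the least favorable model is a near-stationary AR(1) process. It is the market's rational estimate of a hidden risk regime, which is one way to read an index such as the VIX. A consequence is that the familiar $n^{-1/4}$ requirement on first-step estimators (Chernozhukov et al., 2018) is not sufficient here. The relevant rate is $n^{-3/10}$.

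The usual way to remove a first-step effect is an orthogonal score (Newey, 1994). For the CoVaR, this score involves the probability of a systemic event given that the bank's loss *equals* its VaR. That probability may vary arbitrarily over time, so it cannot be estimated consistently. We replace it by a weight that takes only two values, and choose the signs sequentially so that the first-step errors cancel.

The construction draws on several existing ideas. Weights that balance, instead of estimating a nuisance function, appear in Athey et al. (2018) and Hirshberg and Wager (2021). Related calibration methods for independent data are in Liu et al. (2023) and van der Laan et al. (2024), and predictable debiasing weights are in Deshpande et al. (2018). Our recursions combine defensive forecasting (Vovk et al., 2005) with the fixed-share update of Herbster and Warmuth (1998). The lower bound perturbs two nuisance functions together, as in Robins et al. (2009), and lets a regressor track a posterior mean, as in Khamaru et al. (2021).

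Among work on related questions, Rohmer (2016) tests for copula changes with finitely many marginal breaks at known dates. Dimitriadis and Hoga (2026) monitor VaR and CoVaR forecasts jointly. Chen et al. (2026) bound the error of a nonparametric CoVaR estimator, and the VaR error enters their bound at first order.

Section 2 introduces the model and the test, Section 3 states the results, and Section 4 concludes. Appendices A–C contain the proofs.

## 2 Preliminaries

### 2.1 CoVaR Regressions With an Unstable VaR

We observe $(Y_t,Z_t,\mathbf X_{t-1})$ for $t=1,\dots,n$. Here $Y_t$ is the loss of the institution, $Z_t$ is the loss of the system, and $\mathbf X_{t-1}=(X_{0,t-1},\dots,X_{k,t-1})'$ holds the constant $X_{0,t-1}=1$ and $k$ predictors. The variables $(Y_t,Z_t,\mathbf X_t)$ are adapted to a filtration $(\mathcal F_t)$, and their law may depend on $n$. A sequence is *predictable* if its $t$-th member is $\mathcal F_{t-1}$-measurable. Conditioning on $\mathcal F_{t-1}$ is written $\mathbb P_{t-1}$ and $\mathbb E_{t-1}$.

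For fixed levels $\alpha,\beta\in(0,1)$, the model is
$$Y_t=q_t+\epsilon_t,\qquad \mathbb P_{t-1}\{\epsilon_t\le0\}=\alpha,\tag{1}$$
$$Z_t=\mathbf X_{t-1}'\boldsymbol\beta_{0,t}+\delta_t,\qquad \mathbb P_{t-1}\{\delta_t\le0\mid\epsilon_t>0\}=\beta.\tag{2}$$
The predictable sequence $q_t$ is the VaR, and $c_t:=\mathbf X_{t-1}'\boldsymbol\beta_{0,t}$ is the CoVaR. We test
$$\mathcal H_0\colon\ \boldsymbol\beta_{0,1}=\dots=\boldsymbol\beta_{0,n}\equiv\boldsymbol\beta_0,$$
treating the whole sequence $(q_t)$ as a nuisance parameter.

### 2.2 A Corrected CoVaR Estimator

Write $\psi_\alpha(u)=\alpha-\mathbb 1_{\{u\le0\}}$ and $\rho_\alpha(u)=u\psi_\alpha(u)$. Let $g_t$ be the conditional density of $\epsilon_t$, and put
$$r_t=\mathbb P_{t-1}\{\delta_t>0\mid\epsilon_t=0\}-(1-\beta).$$
For a predictable VaR forecast $\widehat q_t$ and a predictable weight $w_t$, consider the score
$$U_t=\mathbb 1_{\{Y_t>\widehat q_t\}}\psi_\beta(\delta_t)-w_t\psi_\alpha(Y_t-\widehat q_t).\tag{3}$$
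Its conditional mean is approximately $-(\widehat q_t-q_t)g_t(0)(r_t-w_t)$. The orthogonal choice $w_t=r_t$ is infeasible. We instead fix a bound $\bar w\in(0,1]$ on $|r_t|$ and use $w_t\in\{-\bar w,\bar w\}$. Section 2.3 constructs $\widehat q_t$ and $w_t$.

Observations of very high leverage are removed by the predictable indicator
$$I_t=\mathbb 1\Big\{nX_{i,t-1}^2\le(\log n)\textstyle\sum_{j=1}^tX_{i,j-1}^2\ \text{ for all } i=0,\dots,k\Big\}.$$
For $0\le r<s\le1$, our estimator solves the convex problem
$$\widehat{\boldsymbol\beta}_n(r,s)=\operatorname*{argmin}_{\boldsymbol\beta\in\mathbb R^{k+1}}\sum_{t=\lfloor nr\rfloor+1}^{\lfloor ns\rfloor}I_t\Big[\mathbb 1_{\{Y_t>\widehat q_t\}}\rho_\beta(Z_t-\mathbf X_{t-1}'\boldsymbol\beta)+w_t\psi_\alpha(Y_t-\widehat q_t)\mathbf X_{t-1}'\boldsymbol\beta\Big].\tag{4}$$
Any minimizer may be used, and the estimator is set to zero if there is none. The sequences $\widehat q_t$ and $w_t$ are computed once and serve for all subsamples.

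For a cut-off $\iota\in(0,1/2)$, we insert these estimates into the statistic of Hoga (2024):
$$\mathcal U_n=\sup_{s\in[\iota,1-\iota]}s^2(1-s)^2\big[\widehat{\boldsymbol\beta}_n(0,s)-\widehat{\boldsymbol\beta}_n(s,1)\big]'\boldsymbol{\mathcal N}_n^{-1}(s)\big[\widehat{\boldsymbol\beta}_n(0,s)-\widehat{\boldsymbol\beta}_n(s,1)\big],$$
where, with $\mathbf v^{\otimes2}=\mathbf v\mathbf v'$,
$$\boldsymbol{\mathcal N}_n(s)=\int_\iota^sr^2\big[\widehat{\boldsymbol\beta}_n(0,r)-\widehat{\boldsymbol\beta}_n(0,s)\big]^{\otimes2}dr+\int_s^{1-\iota}(1-r)^2\big[\widehat{\boldsymbol\beta}_n(r,1)-\widehat{\boldsymbol\beta}_n(s,1)\big]^{\otimes2}dr.$$
We set $\mathcal U_n=\infty$ if some $\boldsymbol{\mathcal N}_n(s)$ is singular. For a function $\mathbf G$ on $[0,1]$, let $\mathcal U(\mathbf G)$ denote the same expression with $[\mathbf G(s)-\mathbf G(r)]/(s-r)$ in place of $\widehat{\boldsymbol\beta}_n(r,s)$.

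### 2.3 Constructing the Forecasts and the Weights

We start from a *dictionary* of $N$ observable, predictable sequences $(q_t^1),\dots,(q_t^N)$. It always contains the linear forecasts $\mathbf X_{t-1}'\mathbf a$ with $\mathbf a\in n^{-2}\mathbb Z^{k+1}\cap[-n,n]^{k+1}$. Any other VaR forecasts may be added.

Let $\phi(u)=\max\{-1,\min\{u,1\}\}$ and $\langle u\rangle=|\phi(u)|$. Let $\mathcal G$ be the set of integer powers of two in $[n^{-3},n^3]$.

Each of the three steps below has its own finite set $\mathcal E$ of experts. Expert $e$ earns a gain $u_t(e)\in[-1/2,1/2]$ at time $t$. The predictable probability weights on $\mathcal E$ start at $\mu_1(e)=1/|\mathcal E|$ and follow
$$\mu_{t+1}(e)=\Big(1-\frac1n\Big)\mu_t(e)\frac{1+u_t(e)}{1+\bar u_t}+\frac1{n|\mathcal E|},\qquad\bar u_t=\sum_e\mu_t(e)u_t(e).\tag{5}$$

**Step 1 (VaR forecast).** The experts are pairs $(j,\eta)$ with $1\le j\le N$ and $\eta\in\mathcal G\cap(0,1/2]$. Let $\widehat q_t$ be the smallest root $q$ of
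$$\sum_{j,\eta}\mu_t(j,\eta)\,\eta\,\phi(q_t^j-q)=0.$$
A root exists because the left side is continuous and nonincreasing, and changes sign. The gains are $\eta\,\phi(q_t^j-\widehat q_t)\psi_\alpha(Y_t-\widehat q_t)$.

**Step 2 (pilot CoVaR forecast).** Define $\widehat c_t$ in the same way from a second set of weights. The gains are $\eta\,\phi(q_t^j-\widehat c_t)\mathbb 1_{\{Y_t>\widehat q_t\}}\psi_\beta(Z_t-\widehat c_t)$.

**Step 3 (weights).** Put $q_t^0=\widehat q_t$. The experts are $e=(j,j',i,\zeta)$ with $0\le j,j'\le N$, $0\le i\le k$ and $|\zeta|\in\mathcal G$. Expert $e$ places the bet
$$B_t(e)=\tfrac14\phi\big(\zeta I_tX_{i,t-1}\phi(q_t^j-q_t^{j'})\big).$$
Set $w_t=\bar w$ if $\bar B_t:=\sum_e\mu_t(e)B_t(e)\ge0$, and $w_t=-\bar w$ otherwise. The gains are
$$u_t(e)=B_t(e)V_t-hB_t^2(e),\qquad V_t=\mathcal K\Big(\frac{Y_t-\widehat q_t}h\Big)\big[\psi_\beta(Z_t-\widehat c_t)-w_t\big].$$

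The bandwidth satisfies $1/n\le h\le1$ and $h\to0$. The kernel $\mathcal K$ is supported on $[-1,1]$, with $|\mathcal K|\le1/2$, $k_0:=\int\mathcal K>0$ and $\int x^j\mathcal K(x)\,dx=0$ for $1\le j<p$. Here $p$ is the smoothness order in Assumption 2 below. For $p=1$ one may take $\mathcal K=\frac12\mathbb 1_{[-1,1]}$.

An expert in Step 3 profits if a particular pattern of VaR errors would bias the score (3). The sign of $w_t$ is chosen so that the experts cannot profit on average. Hence no single pattern, including the actual one, can cause much bias.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Predictors).** There are deterministic diagonal matrices $\mathbf D_n$ with diagonal entries in $[\sqrt n,n]$, and a positive definite $\boldsymbol\Omega$, such that $\widetilde{\mathbf X}_t=\sqrt n\,\mathbf D_n^{-1}\mathbf X_t$ satisfies

(i) $\sup_{s\in[0,1]}\big\|n^{-1}\sum_{t\le ns}\widetilde{\mathbf X}_{t-1}^{\otimes2}-s\boldsymbol\Omega\big\|=o_{\mathbb P}(1)$;

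(ii) $n^{-1}\sum_{t\le n}\|\widetilde{\mathbf X}_{t-1}\|^2\,\mathbb 1\{\|\widetilde{\mathbf X}_{t-1}\|^2>\sqrt{\log n}\}=o_{\mathbb P}(1)$.

Hoga (2024, Assumptions 1–2) considers stationary predictors ($\kappa=0$) and near-stationary ones, whose autoregressive roots lie at a distance of order $n^{-\kappa}$ from unity, $\kappa\in(0,1)$. Both satisfy Assumption 1 with $\mathbf D_n=\operatorname{diag}(\sqrt n,n^{(1+\kappa)/2}\mathbf I_k)$. Part (i) is his Lemma 2, where uniformity follows from monotonicity in $s$.

For part (ii), note that apart from the mean and the initial value, the normalized predictors are linear combinations of martingale differences with uniformly integrable squares. The squared coefficients have a bounded sum. Splitting the innovations into a bounded martingale difference and one with small variance shows that the squares of these combinations are uniformly integrable. Our procedure does not use $\mathbf D_n$.

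Next, let $f_t(x,y)$ be the density of $(\epsilon_t,\delta_t)$ given $\mathcal F_{t-1}$. Put
$$g_t(x)=\int_{\mathbb R}f_t(x,y)\,dy,\qquad g_t^\dagger(x)=\int_0^\infty f_t(x,y)\,dy,\qquad g_t^*(y)=\int_0^\infty f_t(x,y)\,dx,$$
so that $r_t=g_t^\dagger(0)/g_t(0)-(1-\beta)$.

**Assumption 2 (Errors).** There are an integer $p\ge1$ and positive constants $d\le1$, $\underline f$, $\overline f$, $L$, not depending on $t$ or $n$, such that (i)–(iii) hold almost surely for large $n$, and (iv) holds.

(i) $f_t\le\overline f$ on $[-d,d]^2$, and $g_t,g_t^*\in[\underline f,\overline f]$ on $[-d,d]$.

(ii) On $[-d,d]$, the function $g_t^*$ and the derivatives of orders $0,\dots,p-1$ of $g_t$ and $g_t^\dagger$ are $L$-Lipschitz.

(iii) $|r_t|\le\bar w$.

(iv) $\sup_{s\in[0,1]}\big\|n^{-1}\sum_{t\le ns}g_t^*(0)\widetilde{\mathbf X}_{t-1}^{\otimes2}-s\mathbf K_*\big\|=o_{\mathbb P}(1)$ for a positive definite $\mathbf K_*$.

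For $p=1$, parts (i) and (ii) are local versions of Assumptions 3 and 5 in Hoga (2024), and part (iv) is the first half of his Assumption 6. We need no law of large numbers involving $g_t$ or $g_t^\dagger$.

Part (iii) always holds for $\bar w=\max\{\beta,1-\beta\}$. It holds for $\bar w=1-\beta$ under *positive dependence*, by which we mean that $\mathbb P_{t-1}\{\delta_t>0\mid\epsilon_t=x\}$ is nondecreasing in $x\ge0$. Indeed, this probability averages to $1-\beta$ over $x>0$, so that $r_t\in[-(1-\beta),0]$.

It remains to measure the instability of the VaR. A *path* is a sequence $\bar q_t=q_t^{j_t}$ with a predictable index $j_t\in\{1,\dots,N\}$. Its *cost* is $(S+1)\log(nN)$, where $S$ is the number of times $j_t$ changes.

**Assumption 3 (VaR).** Let $J=\lceil\log_2n\rceil$. There are a number $H_n\ge\log(nN)$ and paths $\bar q^{(0)},\dots,\bar q^{(J)}$ such that, with probability approaching one, for all $l=0,\dots,J$,
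$$\operatorname{cost}(\bar q^{(l)})\le2^lH_n\qquad\text{and}\qquad\sum_{t=1}^n\langle\bar q_t^{(l)}-q_t\rangle^2\le2^{-l}H_n.$$

**Remark 1 (Examples).** In each case the coefficients are predictable and lie in $[-n,n]$.

(a) *Breaks.* Let $q_t=\mathbf X_{t-1}'\boldsymbol\alpha_{0,t}$, where $\boldsymbol\alpha_{0,t}$ changes at most $m$ times. Rounding to the grid gives a total squared error of $O_{\mathbb P}(n^{-2})$, so one path serves for all $l$. With the minimal dictionary, $H_n=(m+1)\log(nN)=O((m+1)\log n)$.

(b) *Drift.* Suppose instead that $\sum_t\|n^{-1/2}\mathbf D_n(\boldsymbol\alpha_{0,t+1}-\boldsymbol\alpha_{0,t})\|\le\mathcal V$, with $\mathcal V\ge1$. Start a new piece whenever the accumulated variation exceeds $\mathcal V/M$. This gives at most $M$ pieces and a squared error of order $n\mathcal V^2/M^2$, plus rounding. Taking $M=\lfloor2^lH_n/\log(nN)\rfloor$ shows that $H_n=O((n\mathcal V^2\log^2n)^{1/3})$.

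(c) *Many covariates.* Let $q_t$ be linear in $s_0\le n$ out of $P$ bounded covariates, with $m$ breaks. Adding all $s_0$-sparse grid forecasts to the dictionary gives $H_n=O((m+1)s_0\log(nP))$.

### 3.2 Change Point Test for the CoVaR Equation

Let $\mathcal D_\iota=\{(r,s)\in[0,1]^2\colon s-r\ge\iota\}$, and let $\mathbf W$ be a $(k+1)$-variate standard Brownian motion. Define
$$\boldsymbol\Sigma=\sigma^2\mathbf K_*^{-1}\boldsymbol\Omega\mathbf K_*^{-1},\qquad\sigma^2=(1-\alpha)\big[\beta(1-\beta)+\alpha\bar w^2\big].$$

**Theorem 1.** *Let $\mathcal H_0$ and Assumptions 1–3 hold, and let*
$$h=n^{-1/(4p+1)},\qquad H_n\log^3n=o\big(n^{2p/(4p+1)}\big).\tag{6}$$
*Then, as $n\to\infty$,*
$$(s-r)\mathbf D_n\big[\widehat{\boldsymbol\beta}_n(r,s)-\boldsymbol\beta_0\big]\xrightarrow{d}\boldsymbol\Sigma^{1/2}\big[\mathbf W(s)-\mathbf W(r)\big]\qquad\text{in }(\ell^\infty(\mathcal D_\iota))^{k+1}.$$

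**Proof:** See Appendix A.

**Corollary 1.** *Under the conditions of Theorem 1, $\mathcal U_n\xrightarrow{d}\mathcal U(\mathbf W)$.*

**Proof:** See Appendix A.

The limit is the variable $\mathcal U_{k+1}$ tabulated in Hoga (2024, Table 1). The test requires neither $H_n$ nor the persistence of the predictors.

For $p=1$, condition (6) admits $m=o(n^{2/5}/\log^4n)$ VaR breaks. With stationary predictors it also admits every VaR coefficient path of bounded total variation, even one that changes in every period.

**Remark 2 (Efficiency).** If $q_t$ were known, one would use $\widehat q_t=q_t$ and $w_t=0$ in (4). The asymptotic variance would be $\boldsymbol\Sigma_0=(1-\alpha)\beta(1-\beta)\mathbf K_*^{-1}\boldsymbol\Omega\mathbf K_*^{-1}$. The two-step estimator of Hoga (2024) has variance at least $\boldsymbol\Sigma_0$ when the VaR equation is stable. Under positive dependence we may take $\bar w=1-\beta$, and then
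$$\boldsymbol\Sigma=\big[1+\alpha(1-\beta)/\beta\big]\boldsymbol\Sigma_0.$$
For $\alpha=\beta=0.95$ the factor is $1.05$. The assumption-free choice $\bar w=0.95$ has the same rate of convergence, but a factor of about 19.

### 3.3 Power Analysis

Let $\mathbf b\colon[0,1]\to\mathbb R^{k+1}$ be a step function, and consider
$$\mathcal H_1\colon\ \boldsymbol\beta_{0,t}=\boldsymbol\beta_0+a_n\mathbf D_n^{-1}\mathbf b(t/n),\qquad a_n\ge1,\quad a_n^2\log n=o(n).$$
The CoVaR then moves by an amount of order $a_n/\sqrt n$. The case $a_n=1$ is the local alternative of Hoga (2024).

The next result does not assume (6). It measures the effect of the unknown VaR by
$$R_n=\frac{\log^{3/2}n}{\sqrt n}\Big(\frac{H_n}{\sqrt h}+h^p\sqrt{nH_n}\Big).$$

**Theorem 2.** *Let $\mathcal H_1$ and Assumptions 1–3 hold, with $R_n=o(a_n)$. Then there are processes $\mathbf M_n$ such that $\mathbf K_*^{-1}\mathbf M_n\xrightarrow{d}\boldsymbol\Sigma^{1/2}\mathbf W$ in the uniform topology and, uniformly on $\mathcal D_\iota$,*
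$$\frac{s-r}{a_n}\mathbf D_n\big[\widehat{\boldsymbol\beta}_n(r,s)-\boldsymbol\beta_0\big]=\int_r^s\mathbf b(x)\,dx+\frac1{a_n}\mathbf K_*^{-1}\big[\mathbf M_n(s)-\mathbf M_n(r)\big]+o_{\mathbb P}(1).$$

**Proof:** See Appendix A.

We call $\mathbf b$ a *single break* if it equals $\mathbf b_1$ up to some $s^*\in(\iota,1-\iota)$ and $\mathbf b_2\ne\mathbf b_1$ afterwards.

**Corollary 2.** *Let $\mathcal H_1$, Assumptions 1–3 and (6) hold.*

*(i) If $a_n=1$, then $\mathcal U_n\xrightarrow{d}\mathcal U\big(\mathbf W+\boldsymbol\Sigma^{-1/2}\int_0^{\cdot}\mathbf b\big)$. For a single break, the limiting power tends to one as $\|\mathbf b_1-\mathbf b_2\|\to\infty$.*

*(ii) If $a_n\to\infty$ and $\mathbf b$ is a single break, then $\mathcal U_n\to\infty$ in probability.*

**Proof:** See Appendix A.

In particular, the extra power that near-stationary predictors give against slope breaks survives an unstable VaR.

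### 3.4 Too Many Breaks

We now show that the exponent in (6) is the best possible, and find the detection boundary beyond it. Fix $\tau\in\big(\frac{2p}{4p+1},1\big)$ and put
$$m=n^\tau,\qquad\gamma=\frac{4p+1}{4p+2},\qquad a_n^*=\sqrt n\Big(\frac mn\Big)^\gamma.$$
The lower limit on $\tau$ is exactly the condition for $a_n^*\to\infty$.

**Theorem 3.** *Let the VaR be linear with at most $m$ breaks, as in Remark 1(a).*

*(i) There is a test with the following properties under Assumptions 1–2. Its rejection probability tends to zero under $\mathcal H_0$. It tends to one under $\mathcal H_1$ with a single break and $a_n=a_n^*\log^4n$.*

*(ii) Let $k=1$, let $\mathbf b$ be any step function, and let $1\le a_n\le a_n^*/\log^6n$. There are models $P_n$ satisfying $\mathcal H_1$, with no VaR break, for which the following holds. For every sequence of tests $\varphi_n$ there are models $Q_n$ satisfying $\mathcal H_0$, with deterministic VaR coefficients that break at most $m$ times, such that*
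$$\mathbb E_{P_n}\varphi_n\le\mathbb E_{Q_n}\varphi_n+o(1).$$
*Both sequences satisfy Assumptions 1–2 for the filtration generated by the data and any $\bar w>0$. Under $P_n$, the predictor follows*
$$x_t=(1-n^{-\kappa})x_{t-1}+\xi_t,\qquad\kappa=1-\tau,$$
*where $\xi_t$ is a martingale difference array with unit conditional variance.*

**Proof:** See Appendix C.

Thus the smallest detectable CoVaR change is of order $(m/n)^\gamma$, up to logarithms. The same rate governs estimation, by Theorem 2 and by part (ii) with constant $\mathbf b$. Ignoring logarithms, the exponents are as follows.

| Smoothness | VaR breaks that cost no rate | Detectable CoVaR change beyond that |
|---|---|---|
| $p=1$ | $n^{2/5}$ | $(m/n)^{5/6}$ |
| $p=2$ | $n^{4/9}$ | $(m/n)^{9/10}$ |
| general $p$ | $n^{2p/(4p+1)}$ | $(m/n)^{(4p+1)/(4p+2)}$ |

In the model $Q_n$, a hidden regime shifts the VaR and also changes the dependence between $Y_t$ and $Z_t$ near the VaR. The two effects offset each other, so the CoVaR is constant. The predictor is proportional to the conditional mean of the regime given the past. An observer who does not know the regimes then sees a constant VaR and a CoVaR that has moved.

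## 4 Conclusion

Changes in systemic risk can be tested separately from changes in individual risk. Under Lipschitz densities, this costs nothing in the rate until the VaR equation has about $n^{2/5}$ breaks. Beyond that point, every test that is robust to the persistence of the predictors loses power, by a factor that we determine up to logarithms.

Some questions remain open. Our lower bound ties the persistence to the number of breaks, so a test designed for one known degree of persistence may tolerate more breaks. Unit roots are not covered. Finally, our results are asymptotic and we report no simulations. With the minimal dictionary the procedure runs in polynomial time for fixed $k$, but the grid was chosen for the proofs and is too fine for routine use.

# Appendix

## Notation

The constant $K$ may change from line to line and does not depend on $n$, $t$ or $l$. The same holds for the constants implied by $O(\cdot)$. We take $n$ large, abbreviate "with probability approaching one" by w.p.a.1, and write $H=H_n$. Sums without limits run over $t=1,\dots,n$. Put
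$$\Delta_t=\widehat q_t-q_t,\qquad\Delta_t^*=\widehat c_t-c_t,\qquad\mathbf z_t=I_t\widetilde{\mathbf X}_{t-1},$$
$$\ell_t(x)=g_t^\dagger(x)-(1-\beta+w_t)g_t(x),\qquad\lambda_t=\ell_t(0)=g_t(0)(r_t-w_t).$$
All of these are predictable.

We use three standard martingale facts.

- *Ville's inequality.* A nonnegative supermartingale started at one ever exceeds $n$ with probability at most $1/n$.
- *Lenglart's inequality.* If the summed conditional variances of a martingale difference array are $o_{\mathbb P}(1)$, then so is the maximum norm of its partial sums.
- *The functional central limit theorem.* If the conditional variances summed up to $ns$ converge in probability to $s\mathbf V$, and the conditional Lindeberg condition holds, then the partial sums converge to $\mathbf V^{1/2}\mathbf W$ (Jacod and Shiryaev, 1987, Theorem VIII.3.33).

## A Proofs of Theorems 1–2 and Corollaries 1–2

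Appendices A and B assume the conditions of Theorem 2. Since $h\le1$, the conditions $R_n=o(a_n)$ and $a_n^2\log n=o(n)$ imply
$$H\sqrt{(\log n)/n}=o(a_n),\qquad H\log^2n=o(n).\tag{A.1}$$

With $U_t$ from (3) and $U_t^0=\mathbb 1_{\{\epsilon_t>0\}}\psi_\beta(\delta_t)-w_t\psi_\alpha(\epsilon_t)$, define
$$\mathbf S_n(s)=n^{-1/2}\sum_{t\le ns}\mathbf z_tU_t,\qquad\mathbf M_n(s)=n^{-1/2}\sum_{t\le ns}\mathbf z_tU_t^0.$$

**Proposition 1.** *We have $\mathbf M_n\xrightarrow{d}\sigma\boldsymbol\Omega^{1/2}\mathbf W$ and $\sup_s\|\mathbf S_n(s)-\mathbf M_n(s)\|=O_{\mathbb P}(R_n)+o_{\mathbb P}(1)$.*

For $\mathbf v\in\mathbb R^{k+1}$, put $y_t(\mathbf v)=a_nn^{-1/2}\mathbf z_t'[\mathbf v-\mathbf b(t/n)]$ and
$$N_t(\mathbf v)=\mathbb 1_{\{\epsilon_t>\Delta_t\}}\int_0^{y_t(\mathbf v)}\big(\mathbb 1_{\{\delta_t\le y\}}-\mathbb 1_{\{\delta_t\le0\}}\big)\,dy.$$

**Proposition 2.** *For each fixed $\mathbf v$, uniformly in $s\in[0,1]$,*
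$$a_n^{-2}\sum_{t\le ns}N_t(\mathbf v)=\frac12\int_0^s[\mathbf v-\mathbf b(x)]'\mathbf K_*[\mathbf v-\mathbf b(x)]\,dx+o_{\mathbb P}(1).$$

Both propositions are proved in Appendix B.

**Proof of Theorem 2:** Substitute $\boldsymbol\beta=\boldsymbol\beta_0+a_n\mathbf D_n^{-1}\mathbf v$ in (4), and use Knight's (1998) identity
$$\rho_\beta(u-y)-\rho_\beta(u)=-y\psi_\beta(u)+\int_0^y\big(\mathbb 1_{\{u\le x\}}-\mathbb 1_{\{u\le0\}}\big)\,dx.$$
Up to terms free of $\mathbf v$, the objective divided by $a_n^2$ is
$$-a_n^{-1}\mathbf v'[\mathbf S_n(s)-\mathbf S_n(r)]+F_n(\mathbf v;r,s),\qquad F_n(\mathbf v;r,s)=a_n^{-2}\sum_{nr<t\le ns}N_t(\mathbf v).\tag{A.2}$$

The function $F_n$ is convex in $\mathbf v$. By Proposition 2, for each $\mathbf v$ it converges to $F(\mathbf v;r,s)=\frac12\int_r^s(\mathbf v-\mathbf b)'\mathbf K_*(\mathbf v-\mathbf b)$, uniformly in $(r,s)$.

We now use the convexity argument of Pollard (1991) and Kato (2009). On a cube, the distance between a convex function and a Lipschitz function is bounded by a multiple of their distance on a finite grid, plus a multiple of the mesh. The functions $F(\cdot;r,s)$ have a common Lipschitz constant on each cube. Hence the convergence is uniform jointly in $(r,s)$ and in $\mathbf v$ on compact sets.

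With $F$ in place of $F_n$, the minimizer of (A.2) is
$$\mathbf v_n(r,s)=\frac1{s-r}\Big\{\int_r^s\mathbf b+a_n^{-1}\mathbf K_*^{-1}[\mathbf S_n(s)-\mathbf S_n(r)]\Big\}.$$
By Proposition 1 it is $O_{\mathbb P}(1)$ uniformly on $\mathcal D_\iota$. On the sphere of radius $\varepsilon$ around $\mathbf v_n(r,s)$, the function (A.2) therefore exceeds its value at the center by at least $\iota\lambda_{\min}(\mathbf K_*)\varepsilon^2/2-o_{\mathbb P}(1)$, uniformly. By convexity, w.p.a.1 minimizers exist for all $(r,s)\in\mathcal D_\iota$ and lie inside these spheres. Proposition 1 and $R_n=o(a_n)$ allow us to replace $\mathbf S_n$ by $\mathbf M_n$. ∎

**Proof of Theorem 1:** Put $\varrho_n=H/n^{2p/(4p+1)}$. Under (6), $R_n=(\varrho_n+\sqrt{\varrho_n})\log^{3/2}n\to0$. Apply Theorem 2 with $a_n=1$ and $\mathbf b=\mathbf 0$. ∎

**Proof of Corollaries 1 and 2:** The statistic is unchanged when all estimates undergo the same invertible affine map. As a functional on $(\ell^\infty(\mathcal D_\iota))^{k+1}$, it is continuous at every continuous argument whose normalizer is positive definite for all $s$.

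Brownian motion plus a piecewise linear drift has this property almost surely. Otherwise some nonzero linear combination of its coordinates would be affine on an interval, which contradicts its quadratic variation. The continuous mapping theorem now gives both limits in distribution.

For a single break, bound the supremum below by its value at $s^*$. In case (i), the limiting normalizer at $s^*$ does not depend on $\mathbf b$, while the contrast has mean $\boldsymbol\Sigma^{-1/2}(\mathbf b_1-\mathbf b_2)$. In case (ii), multiply all estimates by $a_n^{-1}\mathbf D_n$. By Theorem 2, the contrast tends to $\mathbf b_1-\mathbf b_2$ and the normalizer tends to zero. ∎

## B Proofs of Propositions 1–2

We need three lemmas, which are proved in Appendix B.1. The third is the central step.

**Lemma 1.** *W.p.a.1, $\max_t\|\mathbf z_t\|^2\le K\log n$. Moreover, Assumptions 1(i) and 2(iv) remain true with $\mathbf z_t$ in place of $\widetilde{\mathbf X}_{t-1}$.*

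**Lemma 2.** *W.p.a.1, $\sum\big(\langle\Delta_t\rangle^2+\langle\Delta_t^*\rangle^2\big)\le KH$.*

**Lemma 3.** *W.p.a.1, $\max_{T\le n}\big\|\sum_{t\le T}\mathbf z_t\phi(\Delta_t)\lambda_t\big\|\le K\sqrt n\,R_n$.*

**Proof of Proposition 1:** By (1)–(2), $\mathbb E_{t-1}U_t^0=0$. The two terms of $U_t^0$ are conditionally uncorrelated, because $\psi_\alpha(\epsilon_t)=\alpha$ on $\{\epsilon_t>0\}$. Since $w_t^2=\bar w^2$, we get $\mathbb E_{t-1}(U_t^0)^2=\sigma^2$, however the signs were chosen.

By Lemma 1, the conditional variance of $\mathbf M_n(s)$ tends to $s\sigma^2\boldsymbol\Omega$. The increments are bounded by the predictable variables $2\|\mathbf z_t\|/\sqrt n$, whose maximum is $o_{\mathbb P}(1)$. This gives the Lindeberg condition and the first claim.

Next,
$$U_t-U_t^0=\big(\mathbb 1_{\{\epsilon_t>\Delta_t\}}-\mathbb 1_{\{\epsilon_t>0\}}\big)\big[\psi_\beta(\delta_t)-w_t\big].$$
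If $|\Delta_t|\le d$, its conditional mean is $-\int_0^{\Delta_t}\ell_t(x)\,dx$, and $\ell_t$ is Lipschitz. If $|\Delta_t|>d$, every bounded quantity is $O(\langle\Delta_t\rangle^2)$. In both cases,
$$\mathbb E_{t-1}[U_t-U_t^0]=-\phi(\Delta_t)\lambda_t+O(\langle\Delta_t\rangle^2),\qquad\mathbb E_{t-1}[(U_t-U_t^0)^2]\le K\langle\Delta_t\rangle.$$

By Lemmas 1–3, the conditional means contribute $O_{\mathbb P}(R_n)$ to $\mathbf S_n-\mathbf M_n$. By the Cauchy–Schwarz inequality, the conditional variances sum to at most $Kn^{-1}(\log n)\sqrt{nH}$ w.p.a.1. This tends to zero by (A.1), and Lenglart's inequality finishes the proof. ∎

**Proof of Proposition 2:** Write $y_t$ and $N_t$ without the argument $\mathbf v$. By Lemma 1, $a_n^{-2}\sum y_t^2=O_{\mathbb P}(1)$, and w.p.a.1
$$\max_t|y_t|\le Ka_n\sqrt{(\log n)/n}\to0.$$
We have $0\le N_t\le|y_t|$, and the integral in $N_t$ vanishes unless $|\delta_t|\le|y_t|$.

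Let $|y_t|\le d$. If $\Delta_t=0$, the conditional mean of $N_t$ is $g_t^*(0)y_t^2/2+O(|y_t|^3)$. A value $|\Delta_t|\le d$ changes it by at most $2\overline fy_t^2|\Delta_t|$, and any other value by at most $|y_t|$. Therefore
$$\mathbb E_{t-1}N_t=\tfrac12g_t^*(0)y_t^2+O\big(|y_t|^3+y_t^2\langle\Delta_t\rangle+|y_t|\langle\Delta_t\rangle^2\big).$$

Sum over $t$ and divide by $a_n^2$. By Lemma 2, the three remainders are of the orders
$$\max_t|y_t|,\qquad(\log n)\sqrt{H/n},\qquad a_n^{-1}H\sqrt{(\log n)/n},$$
and these vanish by (A.1). The main term has the stated limit by Lemma 1, applied on each step of $\mathbf b$. Finally,
$$a_n^{-4}\sum\mathbb E_{t-1}N_t^2\le\max_t|y_t|\cdot a_n^{-2}\sum\mathbb E_{t-1}N_t=o_{\mathbb P}(1),$$
so the martingale part is uniformly negligible. ∎

### B.1 Proofs of Lemmas 1–3

Lemmas 2 and 3 rest on the following property of the recursion (5).

**Lemma 4.** *Let $e_t$ be a predictable sequence of experts that changes $S$ times, where $S$ may be random. With probability at least $1-2/n$, for all $T\le n$,*
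$$\sum_{t\le T}\mathbb E_{t-1}\big[u_t(e_t)-2u_t^2(e_t)-\bar u_t\big]\le(S+1)\log(n|\mathcal E|)+\log(4n^2).$$

**Proof:** By (5),
$$\frac{1+u_t(e)}{1+\bar u_t}\le\frac{\mu_{t+1}(e)}{(1-1/n)\mu_t(e)},\qquad\frac1{n|\mathcal E|}\le\mu_t(e)\le1.$$
Multiply over each stretch on which $e_t$ is constant. Since $(1-1/n)^{-n}\le4$,
$$\prod_{t\le T}\frac{1+u_t(e_t)}{1+\bar u_t}\le4(n|\mathcal E|)^{S+1}.\tag{B.1}$$

We have $1+x\le e^x$, and $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$. Hence
$$\prod_{t\le T}(1+\bar u_t)\exp(-\mathbb E_{t-1}\bar u_t)\qquad\text{and}\qquad\prod_{t\le T}\frac{\exp\big(\mathbb E_{t-1}[u_t(e_t)-2u_t^2(e_t)]\big)}{1+u_t(e_t)}$$
are nonnegative supermartingales. By Ville's inequality, both stay below $n$ with probability at least $1-2/n$. Multiply them and use (B.1). ∎

In all three steps of Section 2.3, the bound in Lemma 4 is at most $K(S+1)\log(nN)$.

**Proof of Lemma 1:** The definition of $I_t$ is unchanged if $\mathbf X$ is replaced by $\widetilde{\mathbf X}$. Thus $z_{i,t}^2\le(\log n)\,n^{-1}\sum_{j\le n}\widetilde X_{i,j-1}^2$, and the first claim follows from Assumption 1(i).

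Fix $\varepsilon>0$. W.p.a.1, whenever $t\ge\varepsilon n$ and $I_t=0$, some coordinate satisfies
$$\widetilde X_{i,t-1}^2>\tfrac12\varepsilon\,\Omega_{ii}\log n>\sqrt{\log n}.$$
By Assumption 1, $n^{-1}\sum(1-I_t)\|\widetilde{\mathbf X}_{t-1}\|^2\le\varepsilon\operatorname{tr}\boldsymbol\Omega+o_{\mathbb P}(1)$. Since $\varepsilon$ is arbitrary and $g_t^*(0)\le\overline f$, the second claim follows. ∎

**Proof of Lemma 2:** Steps 1 and 2 have a common form, and in both the choice of forecast gives $\bar u_t=0$. Let $\Delta$ denote the error of the forecast, and let $o_t$ be the error of some path. The expert $(j_t,\eta)$ that follows this path gains $u_t=\eta\phi(o_t-\Delta)\Psi_t$, where $|\Psi_t|\le1$ and
$$\mathbb E_{t-1}\Psi_t=-G_t(\Delta)+O(v_t).$$

In Step 1, $\Delta=\Delta_t$, $G_t(x)=\mathbb P_{t-1}\{\epsilon_t\le x\}-\alpha$ and $v_t=0$. In Step 2, $\Delta=\Delta_t^*$, $G_t(x)=\mathbb P_{t-1}\{\epsilon_t>0,\delta_t\le x\}-(1-\alpha)\beta$ and $v_t=\langle\Delta_t\rangle$.

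By Assumption 2(i), $G_t(x)$ has the sign of $x$, and $\underline fd\langle x\rangle\le|G_t(x)|\le K\langle x\rangle$. Also $\phi(o_t-\Delta)=-\phi(\Delta)+O(\langle o_t\rangle)$. Therefore
$$\mathbb E_{t-1}[u_t-2u_t^2]\ge\eta\underline fd\langle\Delta\rangle^2-K\eta\big(\langle\Delta\rangle\langle o_t\rangle+\langle\Delta\rangle v_t+\langle o_t\rangle v_t\big)-4\eta^2\big(\langle\Delta\rangle^2+\langle o_t\rangle^2\big).$$
Fix a power of two $\eta\le\min\{1/2,\underline fd/16\}$. The right side is then at least
$$\tfrac12\eta\underline fd\langle\Delta\rangle^2-K\big(\langle o_t\rangle^2+v_t^2\big).$$

In Step 1, apply Lemma 4 to the path $\bar q^{(0)}$. This gives $\sum\langle\Delta_t\rangle^2\le KH$ w.p.a.1. In Step 2, apply it to the path obtained by rounding $\boldsymbol\beta_{0,t}$ to the grid. That path changes a bounded number of times and has total squared error $O_{\mathbb P}(n^{-2})$. Together with the bound from Step 1, this gives $\sum\langle\Delta_t^*\rangle^2\le KH$ w.p.a.1. ∎

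**Proof of Lemma 3:**

*Moments of $V_t$.* Put $A_t=h^p+\langle\Delta_t\rangle+\langle\Delta_t^*\rangle$. We claim that
$$\mathbb E_{t-1}V_t=k_0h\lambda_t+O\big(hA_t+\langle\Delta_t\rangle^2\big),\qquad\mathbb E_{t-1}V_t^2\le K\big(h+\langle\Delta_t\rangle^2\big).\tag{B.2}$$
This is trivial if $|\Delta_t|>d/2$. Otherwise the window $|\epsilon_t-\Delta_t|\le h$ lies in $[-d,d]$ and has conditional probability at most $2\overline fh$, which gives the second bound.

Replacing $\psi_\beta(\delta_t-\Delta_t^*)$ by $\psi_\beta(\delta_t)$ in $V_t$ changes its conditional mean by $O(h\langle\Delta_t^*\rangle)$. Here we use the bound on $f_t$ if $|\Delta_t^*|\le d$, and the bound on $g_t$ otherwise. After the replacement, a Taylor expansion shows that the mean is
$$h\int\mathcal K(x)\ell_t(\Delta_t+hx)\,dx=h\big[k_0\ell_t(\Delta_t)+O(h^p)\big]=k_0h\lambda_t+O(hA_t).$$
This proves (B.2).

*The average expert gains little.* By the choice of $w_t$ and Assumption 2(iii),
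$$\bar B_t\lambda_t=g_t(0)\big(\bar B_tr_t-\bar w|\bar B_t|\big)\le0.$$
Using (B.2) and $\sum_e\mu_t(e)B_t^2(e)\ge\bar B_t^2$, we obtain
$$\mathbb E_{t-1}\bar u_t\le Kh|\bar B_t|A_t+K\langle\Delta_t\rangle^2-h\bar B_t^2\le K\big(hA_t^2+\langle\Delta_t\rangle^2\big).$$

*A bound for each sequence of experts.* Let $e_t$ be predictable with $S$ changes, and write $B_t=B_t(e_t)$. By (B.2) and $2|B_t|A_t\le B_t^2+A_t^2$,
$$\mathbb E_{t-1}\big[u_t(e_t)-2u_t^2(e_t)\big]\ge k_0hB_t\lambda_t-K\big(hB_t^2+hA_t^2+\langle\Delta_t\rangle^2\big).$$
Put $\bar H=H+nh^{2p+1}$. On the event of Lemma 2, $\sum(hA_t^2+\langle\Delta_t\rangle^2)\le K\bar H$. On that event, outside a set of probability $2/n$, Lemma 4 therefore gives
$$h\max_{T\le n}\sum_{t\le T}B_t\lambda_t\le K\Big[(S+1)\log(nN)+\bar H+h\sum B_t^2\Big].\tag{B.3}$$

*Chaining.* Put $\bar q_t^{(-1)}=\widehat q_t=q_t^0$, and let $\Lambda_t^l=\phi(\bar q_t^{(l-1)}-\bar q_t^{(l)})$ for $l=0,\dots,J$. By Assumption 3 and Lemma 2, w.p.a.1 we have $\sum(\Lambda_t^l)^2\le K2^{-l}H$ for all $l$.

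Fix $l$, a coordinate $i$ and a sign. Let $D_{n,i}$ be the corresponding diagonal entry of $\mathbf D_n$. Choose $\zeta\in\mathcal G$ such that $\zeta'=\zeta D_{n,i}/\sqrt n$ is within a factor of two of
$$2^l\Big(\frac{\bar H}{hH\log n}\Big)^{1/2}.$$
This is possible because the target lies in $[(\log n)^{-1/2},3n^2]$ and $1\le D_{n,i}/\sqrt n\le\sqrt n$.

Let $e_t$ follow the paths $\bar q^{(l-1)}$ and $\bar q^{(l)}$, with coordinate $i$ and scale $\pm\zeta$. Then $4B_t=\phi(\pm\zeta'z_{i,t}\Lambda_t^l)$. Moreover, w.p.a.1, $(S+1)\log(nN)\le2^{l+1}H$ and, by Lemma 1,
$$h\sum(\zeta'z_{i,t}\Lambda_t^l)^2\le Kh\zeta'^2(\log n)2^{-l}H\le K2^l\bar H.$$
We have $|\phi(y)|\le|y|$, $|\phi(y)-y|\le y^2$ and $|\lambda_t|\le2\overline f$. So (B.3), used with both signs, yields
$$\max_{T\le n}\Big|\sum_{t\le T}z_{i,t}\Lambda_t^l\lambda_t\Big|\le\frac{K2^l\bar H}{h\zeta'}\le K\Big(\frac{\bar HH\log n}h\Big)^{1/2}\le\frac{K\sqrt n\,R_n}{\log n}.\tag{B.4}$$
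Only $2(k+1)(J+1)$ sequences of experts are involved, so w.p.a.1 (B.4) holds for all $i$ and $l$.

Finally, $\phi(x)=\phi(x-y)+\phi(y)+O(\langle x\rangle^2+\langle y\rangle^2)$, because the remainder is bounded and vanishes for $|x|,|y|\le1/2$. Telescoping gives
$$\phi(\Delta_t)=\sum_{l=0}^J\Lambda_t^l+\phi(\bar q_t^{(J)}-q_t)+O\Big(\sum_{l=-1}^J\langle\bar q_t^{(l)}-q_t\rangle^2\Big).$$
W.p.a.1, the absolute values of the last two terms sum over $t$ to at most $\sqrt{n2^{-J}H}+KH\le KH$. They contribute at most $KH\sqrt{\log n}\le K\sqrt n\,R_n$ to the sum in the lemma. Adding (B.4) over $l$ completes the proof. ∎

## C Proof of Theorem 3

**Proof of part (i):** Use the minimal dictionary, $H=(m+1)\log(nN)$ and $h=(H/n)^{1/(2p+1)}$. Then
$$R_n=2\sqrt n\,(H/n)^\gamma\log^{3/2}n\le Ka_n^*\log^{5/2}n.$$
Let $\widehat{\mathbf D}_n$ be diagonal with entries $(\sum_tX_{i,t-1}^2)^{1/2}$. By Assumption 1, $\widehat{\mathbf D}_n\mathbf D_n^{-1}$ converges in probability to an invertible matrix. Reject if
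$$\sup_{s\in[\iota,1-\iota]}\big\|\widehat{\mathbf D}_n\big[\widehat{\boldsymbol\beta}_n(0,s)-\widehat{\boldsymbol\beta}_n(s,1)\big]\big\|>a_n^*\log^3n.$$

Under $\mathcal H_0$, Theorem 2 with $\mathbf b=\mathbf 0$ and $a_n=a_n^*\log^3n$ shows that the left side is $o_{\mathbb P}(a_n^*\log^3n)$. Under the stated alternative, Theorem 2 shows that it is of exact order $a_n^*\log^4n$. ∎

**Proof of part (ii):** We construct $P_n$ and a family of null models whose mixture coincides with $P_n$ outside an event of vanishing probability. Take $\boldsymbol\beta_0=\mathbf 0$ and $\mathbf D_n=\operatorname{diag}(\sqrt n,n^{(1+\kappa)/2})$. Note that $m/n=n^{-\kappa}$, and put
$$\varrho=1-n^{-\kappa},\qquad\omega=\frac{n^{-\kappa/2}}{\log n},\qquad\theta=\frac\omega{\log n},\qquad h_0=\theta^{2/(2p+1)}.$$
Then $\theta=o(h_0)$ and $\theta h_0^p=\theta^{2\gamma}\ge(m/n)^\gamma/\log^4n$.

*Step 1: The perturbation.* Equip $\mathcal R=[-\alpha,1-\alpha]\times[-\beta,1-\beta]\times\{-1,1\}$ with the uniform distribution. Let
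$$d_0=\tfrac12\min\{\alpha,1-\alpha,\beta,1-\beta\},\qquad\chi(y)=d_0^{-1}\operatorname{sign}(y)\,\mathbb 1_{\{d_0\le|y|\le2d_0\}}.$$
Thus $\int\chi=0$ and $\int_0^\infty\chi=1$. Let $\Phi$ be a smooth function supported in $[-1,1]$, with $\Phi(y)=y$ for $|y|\le1/2$.

For $|\pi|\le1/2$ and $|c|\le\theta h_0^p$, define on $\mathcal R$
$$T_{\pi,c}(y,z,a)=\theta\chi(y)+C_1\chi(z)\,\Phi'\Big(\frac{y+2\pi\theta}{h_0}\Big)+C_2a,\qquad C_1=\frac{(1-\alpha)c}{\theta(1-\pi^2)}.$$
Since $|C_1|\le\frac43h_0^p$, the first two terms have second moment $O(\theta^2+h_0^{2p+1})=o(\omega^2)$. We can therefore choose $C_2=C_2(\pi,c)>0$ such that $\varrho(1-\pi^2)T_{\pi,c}/\omega$ has variance one. This variable has mean zero, and its $L^2$ distance from the coordinate $a$ is $o(1)$, uniformly in $(\pi,c)$. Also $|T_{\pi,c}|\le K(\omega+h_0^p)\to0$.

*Step 2: The model $P_n$.* Let $(Y_t,\widetilde Z_t,E_t)$ be independent and uniform on $\mathcal R$. Start from $x_0=0$, and define recursively
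$$\widetilde c_t=a_n\mathbf X_{t-1}'\mathbf D_n^{-1}\mathbf b(t/n),\qquad Z_t=\widetilde c_t+\widetilde Z_t,\qquad x_t=\varrho x_{t-1}+\xi_t,\qquad\pi_t=\omega x_t.\tag{C.1}$$
Let $t^*$ be the first $t$ with $|\pi_t|>1/2$. For $t\le t^*$, put
$$T_t=T_{\pi_{t-1},\widetilde c_t}(Y_t,\widetilde Z_t,E_t),\qquad\xi_t=\varrho(1-\pi_{t-1}^2)T_t/\omega.$$
For $t>t^*$, put $\xi_t=E_t$.

This is well defined. For $t\le t^*$ we have $|x_{t-1}|\le n^{\kappa/2}\log n$, and so
$$|\widetilde c_t|\le Ka_nn^{-1/2}\log n\le K(m/n)^\gamma/\log^5n\le\theta h_0^p.$$
Because $C_2>0$, the sign $E_t$ can be recovered from the observed data.

Under $P_n$, the VaR is zero and the CoVaR is $\widetilde c_t$, so $\mathcal H_1$ holds. Parts (i)–(iii) of Assumption 2 hold with $d=d_0/2$, $g_t=1$, $g_t^*=1-\alpha$ and $r_t=0$. The $\xi_t$ are martingale differences with unit conditional variance.

For fixed $t$, the variable $\pi_t=\sum_{j\le t}\varrho^{t-j}\omega\xi_j$ is a sum of martingale differences. They are bounded by $K(\omega+h_0^p)=o(\log^{-2}n)$, and their conditional variances sum to at most $\omega^2n^\kappa=\log^{-2}n$. Bernstein's inequality for martingales (Freedman, 1975) gives
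$$P_n\{t^*\le n\}\le2n\exp\big(-\tfrac1{16}\log^2n\big)\to0.\tag{C.2}$$

To verify Assumption 1, let $x_t^E=\sum_{j\le t}\varrho^{t-j}E_j$. The differences $\xi_t-E_t$ are martingale differences with variance $o(1)$. Hence $\max_tn^{-\kappa}\mathbb E(x_t-x_t^E)^2\to0$, and it suffices to treat $x_t^E$.

The variables $n^{-\kappa/2}x_t^E$ have bounded fourth moments, which gives Assumption 1(ii). Their means are zero and their variances are $(1-\varrho^{2t})/(2-n^{-\kappa})$. Their autocovariances at lag $j$, and those of their squares, are $O(\varrho^j)$. As $\sum_j\varrho^j=o(n)$, Chebyshev's inequality and monotonicity in $s$ give Assumption 1(i) with $\boldsymbol\Omega=\operatorname{diag}(1,1/2)$. Assumption 2(iv) follows with $\mathbf K_*=(1-\alpha)\boldsymbol\Omega$.

*Step 3: The null models.* Fix a deterministic sequence $\varsigma\in\{-1,1\}^n$ and put $v_t=\varsigma_t-\pi_{t-1}$. Define the model $Q_\varsigma$ as follows.

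- For $t\le t^*$, the vector $(Y_t,\widetilde Z_t,E_t)$ has conditional density $1+v_tT_{\pi_{t-1},\widetilde c_t}$ with respect to the uniform law on $\mathcal R$. The data are formed from it by (C.1), with the same formula for $\xi_t$.
- For $t>t^*$, the vector $(Y_t-\theta v_t,Z_t,E_t)$ is uniform on $\mathcal R$ given the past, and $\xi_t=E_t$.

We claim that, for all $t$,
$$q_t=\theta v_t=\theta\varsigma_t-\theta\omega x_{t-1},\qquad c_t=0.\tag{C.3}$$
This is clear for $t>t^*$, so let $t\le t^*$. The conditional density of $Y_t$ is $1+v_t\theta\chi(y)$. Hence $\mathbb P_{t-1}\{Y_t\le y\}=\alpha+y-\theta v_t$ for $|y|<d_0$, which gives the formula for $q_t$.

Next, integrate the joint density over $y>\theta v_t$ and $z>-\widetilde c_t$. Since $v_t+2\pi_{t-1}=\varsigma_t+\pi_{t-1}$ and $\theta=o(h_0)$,
$$\begin{aligned}\mathbb P_{t-1}\{Y_t>q_t,\,Z_t>0\}&=(1-\alpha)(1-\beta+\widetilde c_t)-v_tC_1h_0\,\Phi\Big(\frac{\theta(\varsigma_t+\pi_{t-1})}{h_0}\Big)\\&=(1-\alpha)(1-\beta+\widetilde c_t)-C_1\theta(1-\pi_{t-1}^2)\\&=(1-\alpha)(1-\beta).\end{aligned}$$
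This proves (C.3). So $Q_\varsigma$ satisfies $\mathcal H_0$, and its VaR coefficients $(\theta\varsigma_t,-\theta\omega)'$ break only when $\varsigma_t$ changes.

With $d=d_0/2$, we again have $f_t=1$ on $[-d,d]^2$, and $g_t=1$ and $g_t^*=1-\alpha$ on $[-d,d]$. For $t\le t^*$,
$$g_t^\dagger(x)=1-\beta+\widetilde c_t+v_tC_1\Phi'\Big(\frac{x+\theta(\varsigma_t+\pi_{t-1})}{h_0}\Big),$$
while $g_t^\dagger=1-\beta$ for $t>t^*$. Since $|C_1|\le\frac43h_0^p$, the first $p$ derivatives of $g_t^\dagger$ are bounded, and $r_t\to0$ uniformly. Thus parts (i)–(iii) of Assumption 2 hold, with constants that do not depend on $\varsigma$.

*Step 4: The mixture.* Draw $\varsigma$ from the stationary Markov chain on $\{-1,1\}$ that changes state with probability $n^{-\kappa}/2$. Let $\bar Q_n$ be the resulting mixture of the $Q_\varsigma$.

We show by induction that $\mathbb E[\varsigma_t\mid\mathcal F_{t-1}]=\pi_{t-1}$ on $\{t\le t^*\}$. This holds for $t=1$. If it holds at $t$, the conditional density of $(Y_t,\widetilde Z_t,E_t)$ under $\bar Q_n$ is
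$$1+\mathbb E[\varsigma_t-\pi_{t-1}\mid\mathcal F_{t-1}]\,T_{\pi_{t-1},\widetilde c_t}=1,\tag{C.4}$$
exactly as under $P_n$. Bayes' formula then gives
$$\mathbb E[\varsigma_t\mid\mathcal F_t]=\pi_{t-1}+(1-\pi_{t-1}^2)T_t.$$
Given $\varsigma_t$, the next state is independent of $\mathcal F_t$ and has mean $\varrho\varsigma_t$. Hence $\mathbb E[\varsigma_{t+1}\mid\mathcal F_t]=\varrho\pi_{t-1}+\omega\xi_t=\pi_t$, which completes the induction.

By (C.4), the laws of the data under $\bar Q_n$ and $P_n$ coincide on $\{t^*>n\}$. By (C.2), their total variation distance tends to zero.

*Step 5: Choosing $Q_n$.* Let $\Xi_n$ be the sum of the two statistics in Assumption 1. It is $o_{\mathbb P}(1)$ under $P_n$, and hence under $\bar Q_n$. Choose $\varepsilon_n\to0$ with $\bar Q_n\{\Xi_n>\varepsilon_n\}\le\varepsilon_n^2$.

Let $\mathcal S_n$ be the set of sequences $\varsigma$ that change at most $m$ times and satisfy $Q_\varsigma\{\Xi_n>\varepsilon_n\}\le\varepsilon_n$. The number of changes of the chain is binomial with mean at most $m/2$. By the inequalities of Chebyshev and Markov, the chain lies in $\mathcal S_n$ with probability tending to one. Therefore, for any tests $\varphi_n$,
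$$\mathbb E_{P_n}\varphi_n\le\mathbb E_{\bar Q_n}\varphi_n+o(1)\le\max_{\varsigma\in\mathcal S_n}\mathbb E_{Q_\varsigma}\varphi_n+o(1).$$
Let $Q_n$ attain the maximum. By the definition of $\mathcal S_n$, it has at most $m$ VaR breaks and satisfies Assumption 1. Since $g_t^*(0)=1-\alpha$, it also satisfies Assumption 2(iv). ∎

## References

Adrian, T. and Brunnermeier, M. K. (2016). CoVaR. *American Economic Review*, 106:1705–1741.

Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B*, 80:597–623.

Chen, J., Boot, T., Kong, L., and Wang, W. (2026). Transformer-based CoVaR: Systemic risk in textual information. arXiv:2602.12490.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68.

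Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *Proceedings of the 35th International Conference on Machine Learning*.

Dimitriadis, T. and Hoga, Y. (2024). Dynamic CoVaR modeling. arXiv:2206.14275.

Dimitriadis, T. and Hoga, Y. (2026). Systemic risk surveillance. arXiv:2601.08598.

Fissler, T. and Hoga, Y. (2024). Backtesting systemic risk forecasts using multi-objective elicitability. *Journal of Business & Economic Statistics*, 42:485–498.

Forbes, K. J. and Rigobon, R. (2002). No contagion, only interdependence: Measuring stock market comovements. *Journal of Finance*, 57:2223–2261.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3:100–118.

Girardi, G. and Ergün, A. T. (2013). Systemic risk measurement: Multivariate GARCH estimation of CoVaR. *Journal of Banking & Finance*, 37:3169–3180.

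Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning*, 32:151–178.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49:3206–3227.

Hoga, Y. (2024). Persistence-robust break detection in predictive CoVaR regressions. arXiv:2410.05861.

Jacod, J. and Shiryaev, A. N. (1987). *Limit Theorems for Stochastic Processes*. Springer, Berlin.

Kato, K. (2009). Asymptotics for argmin processes: Convexity arguments. *Journal of Multivariate Analysis*, 100:1816–1829.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26:755–770.

Li, H. and Müller, U. K. (2009). Valid inference in partially unstable generalized method of moments models. *Review of Economic Studies*, 76:343–365.

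Liu, L., Wang, X., and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica*, 62:1349–1382.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7:186–199.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Rohmer, T. (2016). Some results on change-point detection in cross-sectional dependence of multivariate data with changes in marginal distributions. *Statistics & Probability Letters*, 119:45–54.

Shao, X. and Zhang, X. (2010). Testing for change points in time series. *Journal of the American Statistical Association*, 105:1228–1240.

van der Laan, L., Luedtke, A., and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

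Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*.
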